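\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{A short proof of the large deviation principle\\
for Metropolis-Hastings chains\\
and of the representations of its rate function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency of a Metropolis-Hastings algorithm can be measured by the large
deviations of its empirical measure. A theorem of Milinanni (2024) states a large
deviation principle for this measure, with four representations of the rate
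function. Its proof rests on a large deviation theorem of Milinanni and Nyquist and
on a duality theorem of Donsker and Varadhan.

We give a short proof of the whole statement, under the same assumptions, that uses
neither result. The duality follows from the first-order condition of a
finite-dimensional maximization problem. The rejection part of the kernel, which is
the main obstacle to the large deviation lower bound, is handled by one explicit
smoothing step.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) methods approximate a target distribution $\pi$ by
running a Markov chain $\{X_i\}_{i\ge0}$ and forming its \emph{empirical measure}
\[
  L^n=\frac1n\sum_{i=0}^{n-1}\delta_{X_i}.
\]
The basic example is the Metropolis-Hastings (MH) algorithm \cite{Met,Has}. A
\emph{large deviation principle} (LDP) for $\{L^n\}$ says that $L^n$ is close to a
given measure $\mu$ with probability roughly $e^{-nI(\mu)}$. Samplers can therefore be
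compared through their rate functions $I$. This idea has been applied, for instance,
to parallel tempering \cite{DLPD} and to irreversible Langevin samplers \cite{RS}.

The general theory goes back to Donsker and Varadhan \cite{DV1,DV3}. It is usually
developed under a density or transitivity condition on the transition kernel
\cite{DE,BD}, and densities are also required in the recent work \cite{Dau}. MH
chains on $\RR^d$ violate these conditions. By rejecting repeatedly, such a chain can
stay at one point for $n$ steps at a cost that is only exponential in $n$, so that $I$
can be finite at singular measures. Milinanni and Nyquist \cite{MN} overcame this
problem and proved an LDP whose rate function is an infimum of relative entropies.
They start from a stochastic control representation, take the upper bound from
\cite{BD}, analyze the optimal kernels, and approximate singular measures by random
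absolutely continuous ones. Milinanni \cite{M} then showed that the rate function is
also a supremum over continuous functions, by \cite[Theorem~2.1]{DV3}, and over
measurable functions, by Lusin's theorem. The combined statement,
\cite[Theorem~5]{M}, is the basis of the tuning schemes in that paper.

Our aim is to prove this theorem directly from the basic properties of relative
entropy and weak convergence, and the ergodic theorem. There are two simplifications.

The first concerns the equality of the infimum and the supremum, which is normally
derived from a minimax theorem or from infinite-dimensional convex duality (see
\cite{DV3} and \cite[Chapter~13]{RAS}). We instead maximize the dual functional, minus
a quadratic penalty, over finitely many parameters. Setting the gradient to zero
produces a coupling with small enough entropy and almost the right marginals.
Continuous and measurable functions are treated at once. Quadratic penalties were
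used in a similar way by Korman, McCann and Seis \cite{KMS} for linear programming
duality. Imposing finitely many marginal constraints at a time is a familiar device
in entropy minimization \cite{Nutz}.

The second concerns the lower bound. The plan of replacing the singular part of a
measure by an absolutely continuous one is due to \cite{MN}. We carry it out on
couplings. The singular part of a stationary coupling of finite entropy lies on the
diagonal, and we spread it \emph{along the diagonal}, over nearby points where
rejection is almost as likely. The bound on the entropy then holds by construction.
No optimal kernels, random approximations or estimates on the acceptance density are
needed. The remaining steps are classical, and we prove them in full. They are the
exponential martingale and the change of measure of Donsker and Varadhan (see
\cite{dA} for general irreducible chains), and the mixing with the original chain that
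is used in \cite[Chapter~8]{DE} to obtain ergodicity.

Section~\ref{sec:prelim} contains the notation, the assumptions and the statement of
the theorem. In Section~\ref{sec:rep} we show that the four representations agree, and
in Section~\ref{sec:bounds} we prove the LDP.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and standard facts}

For a Polish space $S$, let $\Cb(S)$ be the bounded continuous functions and $\cP(S)$
the Borel probability measures, with the weak topology. For a stochastic kernel $q$ we
write $(qu)(x)=\int u(y)\,q(x,dy)$ and $(\mu\otimes q)(dx,dy)=\mu(dx)q(x,dy)$. The
marginals of a measure $\gamma$ on $S\times S$ are $[\gamma]_1$ and $[\gamma]_2$, and
\[
  A(\mu)=\{\gamma\in\cP(S\times S):[\gamma]_1=[\gamma]_2=\mu\},\qquad
  \mathcal Q(\mu)=\{q:\mu\otimes q\in A(\mu)\}.
\]
For finite measures $\alpha,\beta$ of equal mass, the relative entropy is
$R(\alpha\,\|\,\beta)=\int\log\frac{d\alpha}{d\beta}\,d\alpha$ if $\alpha\ll\beta$, and
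$+\infty$ otherwise. Finally,
\[
  \cU=\{e^f:f\in\Cb(S)\},\qquad \cU'=\{e^f:f\text{ bounded and measurable}\}.
\]

Besides basic measure theory, we use only the following textbook facts.
\begin{itemize}
\item[(F1)] On probability measures, $R$ is nonnegative, jointly convex and lower
semicontinuous, and
$R(\mu\otimes q\,\|\,\mu\otimes p)=\int R(q(x,\cdot)\,\|\,p(x,\cdot))\,\mu(dx)$ for
stochastic kernels $p,q$ (\cite[Section~1.4]{DE}, \cite[Theorem~2.6]{BD}).
\item[(F2)] A set of probability measures on a Polish space is relatively compact if
and only if it is tight. There are $g_1,g_2,\ldots\in\Cb(S)$ such that $\mu_n\to\mu$
in $\cP(S)$ whenever $\int g_j\,d\mu_n\to\int g_j\,d\mu$ for all $j$
\cite[Section~II.6]{Par}. We fix such a sequence.
\item[(F3)] (Ergodic theorem.) Let $\{Y_i\}_{i\ge1}$ be a stationary Markov chain such
that $(Y_1,Y_2)$ has law $\gamma\in A(\mu)$. Suppose that $\mu(B)\in\{0,1\}$ for every
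Borel set $B$ with $\gamma(B\times B^\complement)=0$. Then
$\frac1n\sum_{i=1}^{n}h(Y_i,Y_{i+1})\to\int h\,d\gamma$ almost surely, for every
$h\in L^1(\gamma)$ \cite[Chapter~5]{DMPS}.
\end{itemize}

\subsection{The Metropolis-Hastings algorithm}

From the state $x$, the algorithm proposes a state $y$ with density $J(y|x)$. It moves
to $y$ with probability
\[
  \varpi(x,y)=\min\Big\{1,\frac{\pi(y)J(x|y)}{\pi(x)J(y|x)}\Big\},
\]
read as $1$ if the denominator vanishes, and otherwise stays at $x$. Its transition
kernel is thus
\[
  K(x,dy)=a(x,y)\,dy+r(x)\,\delta_x(dy),
\]
where $a(x,y)=\varpi(x,y)J(y|x)$ and $r(x)=1-\int_S a(x,y)\,dy$. We work under the
assumptions of \cite[Section~3]{MN}, as they are recorded in \cite[Section~2.3]{MN2}.
\begin{itemize}
\item[(A.1)] $S\subset\RR^d$ is open, and $\pi$ is equivalent to Lebesgue measure on
$S$, with a continuous density $\pi(x)$.
\item[(A.2)] The proposal density $J(y|x)$ is continuous, bounded and strictly
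positive on $S\times S$.
\item[(A.3)] There is a measurable $U:S\to[0,\infty)$, bounded on compact sets, such
that $V=U-\log Ke^U$ is bounded from below and $\{V\le M\}$ is relatively compact in
$S$ for every $M<\infty$.
\end{itemize}
Note that the density $\pi(x)$ may vanish on a null set. The next lemma collects the
elementary properties of $K$ that we need (compare \cite[Section~3]{MN}).

\begin{lemma}\label{lem:K}
Under \textup{(A.1)} and \textup{(A.2)}:
\begin{itemize}
\item[\textup{(i)}] $\pi\otimes K\in A(\pi)$;
\item[\textup{(ii)}] the measure $a(x,y)\,dy$ is equivalent to $\pi$, for every
$x\in S$;
\item[\textup{(iii)}] $r$ is continuous, and $Ku\in\Cb(S)$ for every $u\in\Cb(S)$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\pi(x)a(x,y)=\min\{\pi(x)J(y|x),\pi(y)J(x|y)\}$ is symmetric, which
gives (i). If $\pi(y)>0$, which is the case for almost every $y$, then
\[
  \varpi(x,y)=\frac{\pi(y)J(x|y)}{\max\{\pi(y)J(x|y),\,\pi(x)J(y|x)\}}
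\]
is positive and continuous in $x\in S$. Positivity gives (ii). If $x_n\to x$, then
\[
  \|a(x_n,\cdot)-a(x,\cdot)\|_{L^1}\le\|J(\cdot|x_n)-J(\cdot|x)\|_{L^1}
  +\int_S|\varpi(x_n,y)-\varpi(x,y)|\,J(y|x)\,dy\to0
\]
by Scheff\'e's lemma and dominated convergence. This gives (iii).
\end{proof}

\subsection{The large deviation principle}

The initial law is left implicit in \cite{M}, and in \cite{MN} the chain starts from a
fixed point. We allow any initial law with $\EE\,e^{U(X_0)}<\infty$. This includes
every fixed starting point, and also $X_0\sim\pi$ (Remark~\ref{rem:stationary}).

\begin{theorem}[Theorem 5 in \cite{M}]\label{thm:main}
Assume \textup{(A.1)--(A.3)}. For every $\mu\in\cP(S)$,
\begin{align}
  I(\mu)&:=\inf_{\gamma\in A(\mu)}R(\gamma\,\|\,\mu\otimes K)\label{rep1}\\
  &\phantom{:}=\inf_{q\in\mathcal Q(\mu)}
     \int_S R(q(x,\cdot)\,\|\,K(x,\cdot))\,\mu(dx)\label{rep2}\\
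  &\phantom{:}=\sup_{u\in\cU}\int_S\log\frac{u}{Ku}\,d\mu\label{rep3}\\
  &\phantom{:}=\sup_{u\in\cU'}\int_S\log\frac{u}{Ku}\,d\mu.\label{rep4}
\end{align}
Moreover, the empirical measures of the MH chain obey the LDP with speed $n$ and rate
function $I$. That is, $I$ has compact sub-level sets, and for all closed $F$ and open
$G$ in $\cP(S)$,
\begin{align}
  \limsup_{n\to\infty}\frac1n\log\PP(L^n\in F)&\le-\inf_F I,\label{upper}\\
  \liminf_{n\to\infty}\frac1n\log\PP(L^n\in G)&\ge-\inf_G I.\label{lower}
\end{align}
\end{theorem}

\section{Representations of the rate function}\label{sec:rep}

We begin with the equality of the four expressions, which does not depend on the form
of $K$.

\begin{proposition}\label{prop:dual}
For any stochastic kernel $K$ on a Polish space $S$ and any $\mu\in\cP(S)$, the
quantities \eqref{rep1}--\eqref{rep4} are equal.
\end{proposition}

\begin{proof}
Every $\gamma\in A(\mu)$ disintegrates as $\mu\otimes q$ with $q\in\mathcal Q(\mu)$,
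so \eqref{rep1} equals \eqref{rep2} by (F1). Denote \eqref{rep3} by $I^*$ and
\eqref{rep4} by $I^\dagger$. For bounded measurable $f$, let
\[
  \Phi(f)=\int_S(f-\log Ke^f)\,d\mu,\qquad
  \gamma_f(dx,dy)=\frac{e^{f(y)}}{Ke^f(x)}\,\mu(dx)K(x,dy).
\]
Then $[\gamma_f]_1=\mu$, and the logarithm of the density of $\gamma_f$ with respect
to $\mu\otimes K$ is the bounded function $f(y)-\log Ke^f(x)$. Hence, whenever
$[\gamma]_1=\mu$,
\begin{equation}\label{tilt}
  R(\gamma\,\|\,\mu\otimes K)+\int_S f\,d(\mu-[\gamma]_2)
  =R(\gamma\,\|\,\gamma_f)+\Phi(f).
\end{equation}
For $\gamma\in A(\mu)$ this gives $\Phi(f)\le R(\gamma\,\|\,\mu\otimes K)$. Therefore
$0\le I^*\le I^\dagger\le I(\mu)$.

It remains to show that $I(\mu)\le I^*$, and we may assume that $I^*<\infty$. For
$m\ge1$ consider
\[
  \RR^m\ni t\longmapsto\Phi(t_1g_1+\dots+t_mg_m)-\frac{|t|^2}{2m}.
\]
The $g_j$ are bounded, so this function can be differentiated under the integral sign.
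It is at most $I^*-|t|^2/(2m)$, so it has a maximizer $t$. Put $f=\sum_jt_jg_j$ and
$\gamma^m=\gamma_f$. The vanishing of the gradient at $t$ reads
\begin{equation}\label{foc}
  \frac{t_j}{m}=\int_S\Big(g_j-\frac{K(g_je^f)}{Ke^f}\Big)d\mu
  =\int_Sg_j\,d(\mu-[\gamma^m]_2),\qquad j\le m.
\end{equation}
Inserting this into \eqref{tilt} with $\gamma=\gamma^m$, we obtain
\begin{equation}\label{key}
  R(\gamma^m\,\|\,\mu\otimes K)+\frac{|t|^2}{m}=\Phi(f)\le I^*.
\end{equation}
Both terms on the left are nonnegative. In particular $|t_j|/m\le\sqrt{I^*/m}$, so
$[\gamma^m]_2\to\mu$ as $m\to\infty$, by \eqref{foc} and (F2). Since also
$[\gamma^m]_1=\mu$, the sequence $\{\gamma^m\}$ is tight and has a limit point
$\gamma\in A(\mu)$. By \eqref{key} and lower semicontinuity,
$I(\mu)\le R(\gamma\,\|\,\mu\otimes K)\le I^*$.
\end{proof}

\section{Large deviation upper and lower bounds}\label{sec:bounds}

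From now on $K$ is the MH kernel and (A.1)--(A.3) hold. We use the supremum
\eqref{rep3} for the upper bound and the infimum \eqref{rep1} for the lower bound.

\subsection{Upper bound from the Donsker-Varadhan representation}

A single martingale inequality gives both exponential tightness and the upper bound.

\begin{proposition}[Upper bound]\label{prop:upper}
For every $c>0$ there is a compact set $C_c\subset\cP(S)$ such that
$\PP(L^n\notin C_c)\le e^{-nc}\,\EE\,e^{U(X_0)}$ for all $n$. Moreover, \eqref{upper}
holds for every closed set $F$.
\end{proposition}

\begin{proof}
Let $u:S\to[1,\infty)$ be measurable with $Ku$ finite, and put $V_u=\log(u/Ku)$. By
the Markov property, the expectation of $u(X_n)\exp\sum_{i<n}V_u(X_i)$ does not depend
on $n$. Since $u\ge1$, Markov's inequality gives
\begin{equation}\label{mart}
  \PP\Big(\int_SV_u\,dL^n>c\Big)\le e^{-nc}\,\EE\,u(X_0).
\end{equation}

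Let $V$ be as in (A.3), choose $b\ge0$ with $V\ge-b$, and let $C_c$ be the closure of
$\{\mu:\int V\,d\mu\le c\}$. Every $\mu$ with $\int V\,d\mu\le c$ satisfies
$\mu(V>M)\le(c+b)/(M+b)$ for all $M>0$. By (A.3) these measures form a tight set, so
$C_c$ is compact. The first claim now follows from \eqref{mart} with $u=e^U$.

For \eqref{upper} we may assume that $\inf_FI>0$. Let $0<c<\inf_FI$. The sets
$\{\mu:\int V_u\,d\mu>c\}$ with $u\in\cU$ are open by Lemma~\ref{lem:K}(iii), and they
cover $F$ by \eqref{rep3}. Finitely many of them, given by $u_1,\dots,u_k$, cover the
compact set $F\cap C_c$. Multiplying $u_j$ by a positive constant does not change
$V_{u_j}$, so we may take $u_j\ge1$. Then, by \eqref{mart},
\[
  \PP(L^n\in F)\le e^{-nc}\Big(\EE\,e^{U(X_0)}+\sum_{j=1}^k\sup_Su_j\Big).
\]
Letting $n\to\infty$ and then $c\uparrow\inf_FI$ gives \eqref{upper}.
\end{proof}

\subsection{Lower bound from the relative entropy representation}

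Define the \emph{cost} of a finite measure $\gamma$ on $S\times S$ by
\[
  H(\gamma)=R(\gamma\,\|\,[\gamma]_1\otimes K),
\]
so that $I(\mu)=\inf_{A(\mu)}H$ and $H(\pi\otimes K)=0$. The cost is positively
homogeneous. Hence, by (F1), it is nonnegative and subadditive.

For a finite measure $\nu$ on $S$, let $D\nu$ be its image under $x\mapsto(x,x)$. The
restriction of $\nu\otimes K$ to the diagonal is $r(x)\,D\nu(dx,dy)$, and so
\begin{equation}\label{diag}
  H(D\nu)=\int_S\log\frac1r\,d\nu\in[0,\infty].
\end{equation}
This formula explains why singular measures can have a finite rate. It also shows that
their mass can be moved at little cost, provided that $r$ does not decrease much.

\begin{proposition}[Smoothing along the diagonal]\label{prop:smooth}
Let $\gamma\in A(\mu)$ with $H(\gamma)<\infty$. For $\varepsilon\in(0,1)$ there are
$\mu_\varepsilon\in\cP(S)$ and $\gamma_\varepsilon\in A(\mu_\varepsilon)$ such that
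\[
  \mu_\varepsilon\ll\pi,\qquad
  \gamma_\varepsilon\ge\varepsilon\,\pi\otimes K,\qquad
  H(\gamma_\varepsilon)\le H(\gamma)+\varepsilon,
\]
and $\mu_\varepsilon\to\mu$ as $\varepsilon\to0$.
\end{proposition}

\begin{proof}
By the Lebesgue decomposition, there is a $\pi$-null Borel set $N$ such that
$\nu=\mu|_N$ satisfies $\mu-\nu\ll\pi$. By Lemma~\ref{lem:K}(ii),
$K(x,N\setminus\{x\})=0$ for all $x$. Since $\gamma\ll\mu\otimes K$, the restriction of
$\gamma$ to $S\times N$ is carried by the diagonal. Its second marginal is $\nu$, so it
equals $D\nu$. Now $D\nu$ is carried by $N\times S$ and has mass
$\mu(N)=\gamma(N\times S)$, so it is also the restriction of $\gamma$ to $N\times S$.
Thus $\gamma^\circ=\gamma-D\nu$ is the restriction of $\gamma$ to
$N^\complement\times S$, and both its marginals equal $\mu-\nu$. Splitting the integral
that defines $H(\gamma)$ according to whether $x\in N$ gives
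\begin{equation}\label{split}
  H(\gamma)=H(\gamma^\circ)+H(D\nu).
\end{equation}
In particular $r>0$ $\nu$-almost everywhere, by \eqref{diag}.

If $r(x)>0$, then by Lemma~\ref{lem:K}(iii) the set
\[
  O_x=\{y\in S:\ |y-x|<\varepsilon,\ r(y)>e^{-\varepsilon}r(x)\}
\]
is an open neighborhood of $x$, and so $\pi(O_x)>0$. We spread the mass at $x$ over
$O_x$ by setting
\[
  \nu_\varepsilon(B)=\int_S\frac{\pi(B\cap O_x)}{\pi(O_x)}\,\nu(dx).
\]
The integrand is measurable because $\{(x,y):y\in O_x\}$ is open. The measure
$\nu_\varepsilon$ has the same mass as $\nu$, and $\nu_\varepsilon\ll\pi$. The first
condition in $O_x$ and dominated convergence give $\nu_\varepsilon\to\nu$ weakly. The
second condition and \eqref{diag} give $H(D\nu_\varepsilon)\le H(D\nu)+\varepsilon$.
By Lemma~\ref{lem:K}(i), subadditivity and \eqref{split}, the measures
\[
  \gamma_\varepsilon=(1-\varepsilon)(\gamma^\circ+D\nu_\varepsilon)
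     +\varepsilon\,\pi\otimes K,\qquad
  \mu_\varepsilon=(1-\varepsilon)(\mu-\nu+\nu_\varepsilon)+\varepsilon\pi
\]
have all the required properties.
\end{proof}

For couplings of this kind, the classical change of measure applies.

\begin{proposition}[Lower bound by a change of measure]\label{prop:change}
Let $\gamma\in A(\mu)$ satisfy $\mu\ll\pi$, $H(\gamma)<\infty$ and
$\gamma\ge\varepsilon\,\pi\otimes K$ for some $\varepsilon>0$. Then, for every open set
$G$ containing $\mu$,
\[
  \liminf_{n\to\infty}\frac1n\log\PP(L^n\in G)\ge-H(\gamma).
\]
\end{proposition}

\begin{proof}
Let $\rho=d\gamma/d(\mu\otimes K)$. Since $H(\gamma)<\infty$ and $\rho\log\rho\ge-1$,
we have $\log\rho\in L^1(\gamma)$. As $[\gamma]_1=\mu$, we have
$\int\rho(x,y)K(x,dy)=1$ for $\mu$-almost every $x$. Set $\rho(x,\cdot)=1$ for all
other $x$. Then $q(x,dy)=\rho(x,y)K(x,dy)$ is a stochastic kernel and
$\gamma=\mu\otimes q$.

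We regard $\PP$ as a measure on path space, and write $\theta$ for the law of $X_0$.
Let $\QQ$ be the measure under which $X_0\sim\theta$ and, independently,
$\{X_i\}_{i\ge1}$ is the stationary chain with kernel $q$ and $X_1\sim\mu$. By
Lemma~\ref{lem:K}(ii), $\mu\ll\pi\ll K(x,\cdot)$ for all $x$. Hence the product measure
$\theta\times\mu$ has a density $w$ with respect to $\theta\otimes K$, and on
$\sigma(X_0,\dots,X_n)$ the density of $\QQ$ with respect to $\PP$ is
\[
  Z_n=w(X_0,X_1)\prod_{i=1}^{n-1}\rho(X_i,X_{i+1}).
\]

If $\gamma(B\times B^\complement)=0$, then $\int_BK(x,B^\complement)\,\pi(dx)=0$. By
Lemma~\ref{lem:K}(ii), one of $B$ and $B^\complement$ is then $\pi$-null, hence
$\mu$-null. We may therefore apply (F3) with $h(x,y)=g_j(x)$, $j\ge1$, and with
$h=\log\rho$. Since $0<w(X_0,X_1)<\infty$ $\QQ$-almost surely, we get
\[
  L^n\to\mu\quad\text{and}\quad\frac1n\log Z_n\to H(\gamma)
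  \qquad\QQ\text{-almost surely}.
\]
For $c>H(\gamma)$, the events $E_n=\{L^n\in G,\ Z_n\le e^{nc}\}$ thus satisfy
$\QQ(E_n)\to1$. On the other hand,
\[
  \QQ(E_n)=\EE[Z_n\mathbf 1_{E_n}]\le e^{nc}\,\PP(L^n\in G).
\]
Letting $n\to\infty$ and then $c\downarrow H(\gamma)$ proves the claim.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The representations are given by Proposition~\ref{prop:dual}, and the upper bound
\eqref{upper} by Proposition~\ref{prop:upper}.

Let $G$ be open, $\mu\in G$, and $\gamma\in A(\mu)$ with $H(\gamma)<\infty$. For small
$\varepsilon$, the measure $\mu_\varepsilon$ of Proposition~\ref{prop:smooth} lies in
$G$. Applying Proposition~\ref{prop:change} to $\gamma_\varepsilon$ gives
\[
  \liminf_{n\to\infty}\frac1n\log\PP(L^n\in G)\ge-H(\gamma)-\varepsilon.
\]
Letting $\varepsilon\to0$ and optimizing over $\gamma$ and $\mu$ proves \eqref{lower}.

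Finally, by \eqref{rep3} and Lemma~\ref{lem:K}(iii), $I$ is a supremum of continuous
functions, so its sub-level sets are closed. By Proposition~\ref{prop:upper} and
\eqref{lower}, applied to the complement of $C_c$, we have $I\ge c$ outside $C_c$.
Hence, for $M\ge0$, the closed set $\{I\le M\}$ is contained in $C_{M+1}$ and is
compact.
\end{proof}

\begin{remark}\label{rem:stationary}
The start $X_0\sim\pi$ satisfies our moment condition. Indeed, $Ke^U=e^{U-V}$ is
bounded on the relatively compact set $\{V\le\log2\}$, so
$Ke^U\le\frac12e^U+\beta$ on $S$ for some constant $\beta$. By iteration and the
invariance of $\pi$,
\[
  \int_S(e^U\wedge M)\,d\pi=\int_SK^n(e^U\wedge M)\,d\pi
  \le\int_S\big((2^{-n}e^U+2\beta)\wedge M\big)\,d\pi.
\]
Letting $n\to\infty$ and then $M\to\infty$ gives $\int e^U\,d\pi\le2\beta$.
\end{remark}

\begin{remark}
Assumption (A.3) and the moment condition enter the proof only through the sets $C_c$.
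Under (A.1) and (A.2) alone, and for any initial law, the same arguments give
\eqref{rep1}--\eqref{rep4}, the lower bound \eqref{lower}, and the upper bound
\eqref{upper} for compact $F$. This weak LDP applies to Random Walk Metropolis chains
on $\RR^d$ that satisfy (A.1) and (A.2), for which (A.3) always fails
\cite[Proposition~4]{MN2}.
\end{remark}

\end{document}
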